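\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EI}{\mathbb{E}_I}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bar\theta}
\newcommand{\ts}{\theta^\star}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Statistical inference using SGD where the bootstrap fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Liu, Kyrillidis and Caramanis proposed replacing bootstrap replicates by rescaled segment averages of one run of fixed step size stochastic gradient descent (SGD). We prove that, with a new rescaling, this gives asymptotically exact inference when the dimension $p$ is proportional to the sample size $n$, where the bootstrap and the sandwich estimator are themselves inconsistent. The rescaling is one number, computed from the loss derivatives that SGD already evaluates. The method takes time $np\,\mathrm{polylog}(n)$ and needs neither a Hessian nor the design covariance. We prove a Berry--Esseen bound that covers least squares, smooth robust regression and tests in logistic regression, for step sizes up to the limit at which an SGD step stops being non-expansive.
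\end{abstract}

\section{Introduction}

SGD with a fixed step size keeps fluctuating, and it is natural to hope that these fluctuations measure the statistical uncertainty of the fit. Li, Liu, Kyrillidis and Caramanis \cite{LLKC} made this into a procedure. They cut one run into segments of $t$ steps, average each segment, and multiply the deviations of the averages by $\sqrt{t/n}$. For a fixed data set, they prove that the covariance of these samples tends to the sandwich estimate when the step size $\eta$ satisfies $t\eta\to\infty$ and $t\eta^2\to0$. Their aim was inference for problems too large for the bootstrap. They observed better coverage at large step sizes, and asked how large the step size can provably be.

When $p$ is comparable to $n$, both the target and the analysis have to change. The sandwich estimator and the bootstrap no longer have the correct variance \cite{CJN,EKP}, so imitating them is not enough. Moreover, at the natural step size $\eta\asymp1/p$, the iterates stay at a distance of order one from the empirical minimizer, so they cannot be linearized around it.

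We show that a single SGD run nevertheless contains the right answer. During each segment, record for every observation the sum of the loss derivatives evaluated on it. The Gram matrix of these vectors is approximately proportional to the covariance matrix of the segment averages, \emph{counting both the randomness of the data and that of the algorithm}. The constant of proportionality is unknown, but it cancels in a Student statistic.

\paragraph{Outline and main contributions:}
Section~\ref{sec:setup} describes the setting. Section~\ref{sec:sgd} gives the procedure and our main result, Theorem~\ref{thm:main}: jointly with the estimation error, the rescaled segment averages behave like ideal bootstrap replicates. The theorem allows $p\asymp n$, step sizes of order $1/p$, losses that are not strongly convex, and nuisance covariates with an unknown, dependent, non-Gaussian law. We derive three consequences for Gaussian designs with unknown covariance.
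\begin{itemize}[leftmargin=.6cm,itemsep=0pt]
\item Least squares and robust regression admit asymptotically exact intervals of length $O_P(n^{-1/2})$ whenever $\lim p/n<1$ (Corollary~\ref{cor:rob}).
\item For least squares we compute the error of the original factor $\sqrt{t/n}$. It vanishes at exactly one step size, which is $\eta\sim2/n$ for standardized features (Corollary~\ref{cor:ls}).
\item Unmodified SGD on the logistic loss gives asymptotically exact tests throughout the region where the maximum likelihood estimate exists (Corollary~\ref{cor:log}).
\end{itemize}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:disc} the limitations. All proofs are in the appendix.

\section{Statistical inference for $M$-estimators in high dimensions}\label{sec:setup}

We observe independent pairs $(x_i,y_i)$, $i\le n$, with $x_i\in\R^p$. The empirical risk is $f=\frac1n\sum_if_i$, where $f_i(\theta)=\mathrm{loss}(y_i,x_i^\top\theta)$. Let $\ts$ be the parameter, and write
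\[
f_i(\theta)=\ell_i\big(x_i^\top(\theta-\ts)\big).
\]
For example, if $y_i=x_i^\top\ts+\varepsilon_i$ and the loss is $\rho(y_i-x_i^\top\theta)$, then $\ell_i(u)=\rho(\varepsilon_i-u)$. The target of inference is $V^\top\ts$, where $V\in\R^{p\times q}$ has orthonormal columns and $q$ is fixed.

For fixed $p$, the minimizer $\widehat\theta$ of $f$ is approximately normal, with a covariance that is estimated by $\widehat H^{-1}\widehat G\widehat H^{-1}/n$. Here $\widehat H$ is the empirical Hessian and $\widehat G$ the empirical second moment of the gradients. For $p\asymp n$, normality persists under suitable designs, but the variance is governed by a nonlinear system of equations \cite{EK13,SC}. We base inference on the SGD average itself, which need not be close to $\widehat\theta$, and we never solve such a system.

\section{Statistical inference using SGD}\label{sec:sgd}

Draw indices $i_0,i_1,\dots$ independently and uniformly from $\{1,\dots,n\}$, and run
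\[
\theta_{s+1}=\theta_s-\eta\,\psi_s\,x_{i_s},\qquad \psi_s=\ell_{i_s}'\big(x_{i_s}^\top(\theta_s-\ts)\big).
\]
The scalar $\psi_s$ is the derivative of the loss at the current prediction, so it is observed. After $b$ burn-in steps, take $R\ge2$ segments $\mathcal T_1,\dots,\mathcal T_R$ of $t$ steps each, separated by $d\ge0$ discarded steps. With $\mathsf e_i$ the standard basis of $\R^n$, record
\[
\bt^{(r)}=\frac1t\sum_{s\in\mathcal T_r}\theta_s\in\R^p,\qquad a^{(r)}=\frac1t\sum_{s\in\mathcal T_r}\psi_s\,\mathsf e_{i_s}\in\R^n .
\]
Let $\bt$ and $\bar a$ be the means of these vectors over $r$. Our samples are
\begin{equation}\label{eq:proc}
\theta^{(r)}=\bt+\widehat\tau\,(\bt^{(r)}-\bt),\qquad \widehat\tau=\frac{\|\bar a\|}{S},\qquad S^2=\frac1{R-1}\sum_{r=1}^R\|a^{(r)}-\bar a\|^2 .
\end{equation}
This is the procedure of \cite{LLKC} with $\widehat\tau$ in place of $\sqrt{t/n}$. For a unit vector $v$, let $\mathrm{sd}_v$ be the sample standard deviation of $v^\top\theta^{(1)},\dots,v^\top\theta^{(R)}$, with divisor $R-1$. We refer
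\[
T_v=v^\top(\bt-\ts)/\mathrm{sd}_v
\]
to the Student law $\mathsf t_{R-1}$. Ratios with zero denominator are set to zero.

\emph{Cost:} Recording $a^{(r)}$ takes one addition per step. The same $\widehat\tau$ serves every $v$, so one run gives marginal intervals for all $p$ coordinates.

\emph{Tuning:} The step size does not depend on $t$, and $d=0$ is allowed. Polylogarithmically many passes over the data suffice for the burn-in and for each segment.

\subsection{Theoretical guarantees}

An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is $O(n^{-D})$ for every $D$. A variable $Y$ is $K$-sub-Gaussian if $\E e^{Y^2/K^2}\le2$. Fix $K\ge1$ and $L\in[1/K,K]$.

\begin{theorem}\label{thm:main}
Assume that the losses satisfy:
\begin{itemize}[leftmargin=1.1cm,itemsep=1pt]
\item[$(F_1)$] Smoothness: $0\le\ell_i''\le L$, $|\ell_i'''|\le K$, $|\ell_i''''|\le K$, and $\E e^{|\ell_i'(0)|/K}\le2$.
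\item[$(F_2)$] Growth: either \textup{(a)} $\ell_i''\ge1/K$ for all $i$; or \textup{(b)} $|\ell_i'|\le K$ for all $i$ and, w.o.p., $(\theta-\ts)^\top\nabla f(\theta)\ge\|\theta-\ts\|/K-K$ for all $\theta$.
\item[$(F_3)$] Curvature and no interpolation: for $B=\infty$ in case \textup{(a)}, and for each finite $B$ in case \textup{(b)}, there is a constant $\lambda>0$ such that w.o.p., for all $\|\theta-\ts\|\le B$ and all $j$,
\[
\frac1n\sum_{i\ne j}\nabla^2f_i(\theta)\succeq\lambda I,\qquad \frac1n\sum_i\ell_i'\big(x_i^\top(\theta-\ts)\big)^2\ge\lambda .
\]
\end{itemize}
Assume that the design and the step size satisfy:
\begin{itemize}[leftmargin=1.1cm,itemsep=1pt]
\item[$(G_1)$] $u^\top x_i$ is $K$-sub-Gaussian for every unit vector $u$.
\item[$(G_2)$] There is a deterministic $U\in\R^{p\times q}$, with $U^\top V=I$ and $\|U\|\le K$, for which $z_i=U^\top x_i$ and $w_i=x_i-Vz_i$ have the following property. Given $(w_i,\ell_i)$, the vector $z_i$ has mean zero, $K$-sub-Gaussian coordinates, and a deterministic covariance $\Gamma\succeq I/K$ that is the same for all $i$.
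\item[$(G_3)$] $1/K\le n\eta\le K$, and w.o.p.\ $\eta L\max_i\|x_i\|^2\le2-1/K$.
\end{itemize}
Fix $R$ and $q$. Let $\theta_0$ be deterministic with $\|\theta_0-\ts\|\le K$, let $b\ge n\log^3n$, and let the run have at most $n^K$ steps. Let $N_0,\dots,N_R$ be independent $\mathcal N(0,I_q)$ vectors and $\bar N=\frac1R\sum_{r\ge1}N_r$.

Then there are a constant $C$ and a random invertible $q\times q$ matrix $\Omega$ with the following property. Let $\Delta$ be the largest difference, over convex sets, between the laws of
\[
\Omega^{-1}V^\top\big(\bt-\ts,\ \theta^{(1)}-\bt,\ \dots,\ \theta^{(R)}-\bt\big)\qquad\text{and}\qquad\big(N_0,\ N_1-\bar N,\ \dots,\ N_R-\bar N\big).
\]
For all large $n$,
\begin{equation}\label{eq:main1}
\Delta\le(\log n)^C\sqrt{\frac1{t\eta}+t\eta^{3/2}}\,,
\end{equation}
and, for every $0<\varsigma\le\sqrt\eta$,
\begin{equation}\label{eq:main2}
\Delta\le(\log n)^C\Big(\frac1{\sqrt{t\eta}}+\frac{\eta^{3/4}}{\varsigma}\Big)+\P(\|\bar a\|<\varsigma).
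\end{equation}
For $V=v$, we have $\sup_x|\P(T_v\le x)-\P(\mathsf t_{R-1}\le x)|\le\Delta$. Finally, $\|\Omega\|\le C/\sqrt n$ w.o.p.\ when $t\ge n(\log n)^C$.
\end{theorem}

\emph{Discussion.} The constants depend only on $R$, $q$ and the constants in the assumptions, and not on $p$. The procedure does not use $U$, $\Gamma$ or $\Omega$. For $q>1$ and $R>q$, the matrix $\Omega$ cancels in Hotelling's statistic, which therefore has its usual limit when $\Delta\to0$. In the corollaries below, \eqref{eq:main2} shows that $t$ may range from $n\,\mathrm{polylog}(n)$ to any power of $n$ at the same step size.

Assumption $(G_2)$ is the statistical model. It says that the covariates of interest, after linear adjustment for the others, behave like randomized treatments. For a linear model with Gaussian design and independent noise it holds for every $V$. It also holds for the treatment coefficient in a Bernoulli randomized experiment with an intercept and a constant additive effect. In that case the outcome may depend on the other covariates in a nonlinear and heteroskedastic way.

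In the corollaries, the \emph{Gaussian setting} means that the data are i.i.d.\ and
\[
x_i\sim\mathcal N(0,\Sigma),\quad I/K\preceq\Sigma\preceq KI,\quad p/n\to\kappa\in[0,1),\quad \eta\asymp1/n,\quad \limsup\eta L\tr\Sigma<2 .
\]
It also includes the conditions of Theorem~\ref{thm:main} on the run, and $t\ge n(\log n)^C$ for a large enough constant $C$.

\begin{corollary}\label{cor:rob}
In the Gaussian setting, let $y_i=x_i^\top\ts+\varepsilon_i$, where $\varepsilon_i$ is independent of $x_i$, has a fixed law and is not identically zero. Let $L=\sup\rho''$, and assume one of the following:
\begin{itemize}[leftmargin=.9cm,itemsep=0pt]
\item[\textup{(i)}] $\rho(u)=u^2/2$ and $\varepsilon_i$ is sub-exponential;
\item[\textup{(ii)}] $\rho'(0)=0$, $\rho''>0$, the first four derivatives of $\rho$ are bounded, and $\varepsilon_i$ has unbounded support.
\end{itemize}
Then $\Delta\to0$ for every $V$. In particular $T_v\Rightarrow\mathsf t_{R-1}$ for every sequence of unit vectors $v$.
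\end{corollary}

Case (ii) includes $\rho(u)=\sqrt{1+u^2}$ and $\rho(u)=\log\cosh u$, with no moment or symmetry condition on the noise. In case (i), the constant $2$ in the step size condition is the stability threshold: if $\liminf\eta\tr\Sigma>2$, the mean square distance between two runs with the same indices grows geometrically.

\begin{corollary}\label{cor:ls}
In case \textup{(i)}, suppose that $\eta\tr\Sigma\to\gamma<2$. Then $v^\top(\bt-\widehat\theta)=o_P(n^{-1/2})$, and
\[
\frac{t/n}{\widehat\tau^{\,2}}\ \xrightarrow{\ P\ }\ \frac{1-\kappa}{1-\gamma/2}.
\]
\end{corollary}

This limit is the factor by which the rescaling $\sqrt{t/n}$ misstates the variance. With small steps, $p=n/2$ and large $R$, a nominal $95\%$ interval covers about $83\%$ of the time. Larger steps inflate the variance, and the two errors cancel exactly at $\gamma=2\kappa$. This agrees qualitatively with the linear regression experiments of \cite{LLKC}, where $p/n=0.1$ and coverage rises from below to above the nominal level as $\eta$ grows.

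\subsection{Intuitive interpretation via linear response}

This subsection is heuristic. Take $q=1$ and $z=(z_1,\dots,z_n)$. The iterates stay bounded, so the gradients nearly average to zero over a long segment. In particular $z^\top a^{(r)}\approx0$.

Now run SGD with the same indices on the covariates $w_i$. This gives vectors $a^{\circ(r)}$ that do not involve $z$. The true run sees each prediction shifted by the small amount $z_i\,v^\top(\theta_s-\ts)$. If it responds linearly, with the same coefficient $\chi$ at all times, then
\[
0\approx z^\top a^{(r)}\approx z^\top a^{\circ(r)}+\chi\,v^\top(\bt^{(r)}-\ts).
\]
So the errors of the segment averages are jointly normal, with covariances proportional to $\ip{a^{\circ(r)}}{a^{\circ(r')}}\approx\ip{a^{(r)}}{a^{(r')}}$. The standard deviation of their mean is proportional to $\|\bar a\|$, and their spread is proportional to $S$. This explains \eqref{eq:proc}.

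The proof has to show that the response is constant in time although the Hessian keeps changing, and that the error is small even relative to the differences between segments.

\subsection{Logistic regression}

Let $y_i\in\{\pm1\}$ with $\P(y_i=1\mid x_i)=F(x_i^\top\beta)$. Here $\beta^\top\Sigma\beta=1$, and $F:\R\to(0,1)$ is a fixed unknown link that includes the signal strength. We run SGD on $f_i(\theta)=\log(1+e^{-y_ix_i^\top\theta})$, so $L=1/4$. With $G$ an independent standard normal variable, put
\[
\kappa_\star=\inf_{a\in\R}\E\,(G-a\,y_1x_1^\top\beta)_+^2 .
\]
For the logistic link this is the Cand\`es--Sur threshold for the existence of the maximum likelihood estimate \cite{CS}.

\begin{corollary}\label{cor:log}
In the Gaussian setting with $\kappa<\kappa_\star$, suppose that $V^\top\beta=0$, and take $\ts=0$. Then $\Delta\to0$. In particular, $v^\top\bt/\mathrm{sd}_v\Rightarrow\mathsf t_{R-1}$ under the null hypothesis $v^\top\beta=0$.
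\end{corollary}

The other coefficients need not be small or sparse. Inverting the tests of $\beta_j-c\beta_k=0$ over $c$ gives an asymptotically exact confidence set for $\beta_j/\beta_k$ from the same run. The squared objective introduced in \cite{LLKC} is not needed.

\section{Related work}\label{sec:related}

\emph{Inference in proportional dimension:} The limiting behavior of $M$-estimators is described in \cite{EK13,EK18,SC}. Our proof borrows from these works the idea of leaving out both an observation and a predictor, and applies it to whole trajectories. Bellec \cite{Bel} obtains data-driven intervals for Gaussian designs. His standard errors involve the norm of the vector of loss derivatives, a trace formed from the inverse Hessian, and a diagonal entry of $\Sigma^{-1}$. In our method the variation between segments replaces the last two quantities.

\emph{Connection with bootstrap methods:} The failure of standard resampling for $p\asymp n$ is studied in \cite{EKP,Cla}, and \cite{ZC} proposes a resized parametric bootstrap. The closest antecedent of our Gram matrix identity is due to Bellec and Koriyama \cite{BK}. For isotropic Gaussian designs, they estimate the correlation of two exact minimizers on subsamples by an inner product of loss derivatives, multiplied by Hessian-based corrections.

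\emph{Connection with stochastic approximation methods:} Inference from averaged SGD builds on \cite{PJ}; see \cite{Chen}. Cancelling an unknown variance in a Student statistic is the classical batch means idea, used for SGD in \cite{ZD} and in related forms in \cite{SZ,LW}. The bias caused by a constant step size is analyzed in \cite{DDB}. These results do not cover dense problems with $p\asymp n$. For online least squares, \cite{ABG} reaches $n\gtrsim p^{1+\delta}$.

\emph{Connection with mean-field dynamics:} Debiased iterates give inference for $p\asymp n$ in \cite{BT,HX}. These works treat full or proportionally large batches, use a known or isotropic design covariance, and estimate correction matrices from derivatives of the iteration. Fan and Wang \cite{FW} characterize small-batch multi-pass SGD for isotropic designs over a bounded number of epochs, and leave the long-time behavior open. We need a diverging number of epochs, and we do not pass through a mean-field limit.

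\section{Discussion}\label{sec:disc}

The results are theoretical: we report no experiments and have not optimized the power of $\log n$. Assumption $(G_2)$ excludes noise whose variance depends on $z_i$. The smoothness assumption excludes the exact Huber loss, and we treat one sample per step. In logistic regression we obtain tests and confidence sets for ratios, but not intervals for the absolute size of a nonzero coefficient.

\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{Conventions}

Translate so that $\ts=0$. Put $\Lambda=\log n$, $M=n\lceil\Lambda^2\rceil$, $c_0=1/(2K)$ and $\xi_s=x_{i_s}$. Let $X$ and $Z$ have rows $x_i^\top$ and $z_i^\top$. ``Row $j$'' means the pair $(x_j,\ell_j)$. Expectation over the indices given the data is $\EI$. For a scalar sequence on a time window, $\|e\|_\eta^2=\eta\sum_se_s^2$.

We write $Y\prec y$, or $Y=O_\prec(y)$, if $\|Y\|\le\Lambda^Cy$ w.o.p.\ for some constant $C$. All such bounds are uniform over rows and times, and hence hold simultaneously for all of them. We call $Y$ \emph{negligible} if $Y\prec n^{-D}$ for every $D$. In a window of $O(M)$ steps each row is visited $O_\prec(1)$ times.

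Since $(F_3)$ forces $p<n$, the data satisfy w.o.p.
\[
\|X\|^2\le Cn,\qquad \max_i|\ell_i'(0)|\le\Lambda^2,\qquad \eta L\max_i\max(\|x_i\|^2,\|w_i\|^2)\le2-c_0 .
\]
The first bound is the standard net estimate for independent sub-Gaussian rows. On this event, for $h\in[0,L]$ and $A=\eta h\xi_s\xi_s^\top$,
\begin{equation}\label{eq:ne}
\|(I-A)\delta\|^2\le\|\delta\|^2-c_0\,\delta^\top A\delta .
\end{equation}
Hence the iterates are bounded by a power of $n$ for every index sequence. We use three rules.
\begin{itemize}[leftmargin=1cm,itemsep=1pt]
\item[(P1)] For such polynomially bounded variables, $\prec$ bounds pass to conditional expectations given the data and any set of indices. Indeed, by Markov's inequality the conditional probability of the exceptional event is negligible.
\item[(P2)] A Euclidean martingale in the indices, with polynomially bounded increments $D_m\prec y_m$ for deterministic $y_m$, is $O_\prec((\sum y_m^2)^{1/2})$. To see this, truncate the increments, recenter them at negligible cost, and apply the Hilbert space Azuma inequality \cite{Pin}.
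\item[(P3)] If $u$ is a function of the indices and of the rows other than $j$, then $u^\top x_j\prec\|u\|$. If $u\in\R^n$ is a function of the indices and of $(w_i,\ell_i)_{i\le n}$, then $Z^\top u\prec\|u\|$.
\end{itemize}

The \emph{reference run} uses the same indices and the covariates $w_i$:
\[
\varphi_0=0,\qquad\varphi_{s+1}=\varphi_s-\eta\psi_s^\circ w_{i_s},\qquad\psi_s^\circ=\ell_{i_s}'(w_{i_s}^\top\varphi_s).
\]
It stays in $\ker U^\top$. Let $\Pi=I-UV^\top$. For $\varphi\in\ker U^\top$,
\begin{equation}\label{eq:Pi}
x_i^\top\Pi\varphi=w_i^\top\varphi,\qquad V^\top\Pi\varphi=0,\qquad\|\varphi\|\le\|\Pi\varphi\|\le C\|\varphi\|.
\end{equation}
So the data $(w_i,\ell_i)$ satisfy $(F_1)$--$(F_3)$, $(G_1)$ and $(G_3)$ on that subspace, with other constants. Lemmas \ref{lem:gain}--\ref{lem:conc} therefore apply to both runs.

\subsection{Stability}

The first lemma needs no curvature. It is an energy estimate of the kind used for the LMS filter \cite{HSK}.

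\begin{lemma}\label{lem:gain}
On a window of $O(M)$ steps starting at $k$, suppose that $\delta_{s+1}=(I-\eta h_s\xi_s\xi_s^\top)\delta_s+\eta\xi_se_s$. Then, simultaneously for all $h_s\in[0,L]$, all $e$ and all $\delta_k$,
\[
\max_s\|\delta_s\|+\|\xi^\top\delta\|_\eta\prec\|\delta_k\|+\|e\|_\eta .
\]
The same holds with time reversed.
\end{lemma}

\begin{proof}
Equip sequences with $\|\cdot\|_\eta$. The map $\Xi:\delta\mapsto(\xi_s^\top\delta)_s$ has norm $O_\prec(1)$, by the bounds on $\|X\|$ and on visits. Let $T$ be the strictly lower triangular part of $\Xi\Xi^*=(\eta\xi_s^\top\xi_l)_{s,l}$. Dyadic splitting writes $T$ as a sum of $O(\Lambda)$ matrices, each made of submatrices of $\Xi\Xi^*$ with disjoint rows and columns \cite{KP}. Thus $\|T\|\prec1$.

Put $u_s=\xi_s^\top\delta_s$, $u^0=\Xi\delta_k+Te$ and $\zeta_s=-\eta\sum_{k\le l<s}\xi_lh_lu_l$. Then $\xi_s^\top\zeta_s=u_s-u_s^0$, so
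\[
\|\zeta_{s+1}\|^2-\|\zeta_s\|^2\le-c_0\eta h_su_s^2+2\eta h_su_su_s^0 .
\]
Summing and applying Cauchy--Schwarz gives $\|hu\|_\eta\le(2L/c_0)\|u^0\|_\eta$. The claim follows from $u=u^0-T(hu)$ and $\delta_s=\delta_k+\Xi^*\big((e-hu)1_{[k,s)}\big)$.
\end{proof}

The \emph{secant slope} of two points $\theta,\theta'$ at step $s$ is $\int_0^1\ell_{i_s}''\big(\xi_s^\top(\theta'+u(\theta-\theta'))\big)\,du\in[0,L]$.

\begin{lemma}\label{lem:forget}
\textup{(i)} In case \textup{(b)}, a run started at norm at most $K$ stays w.o.p.\ in a ball of constant radius for $n^K$ steps. This remains true if all visits to one row are skipped.

\textup{(ii)} Let $\theta_s,\theta_s'$ be determined by the data and the indices before $s$. In case \textup{(b)}, assume that they are w.o.p.\ bounded by a constant. Let $h_s$ be their secant slope. Then the product of $M$ consecutive matrices $I-\eta h_s\xi_s\xi_s^\top$ is negligible.
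\end{lemma}

\begin{proof}
(i) Let $Y=\|\theta_{s+1}\|^2-\|\theta_s\|^2$, and suppose that $B_0\le\|\theta_s\|\le B_0+2$ for a large constant $B_0$. Given the past, $(F_2)$ and $\|X\|^2\le Cn$ give
\[
\E Y\le-\eta,\qquad|Y|\le Cn^{-1/2},\qquad\E Y^2\le C\eta^2 .
\]
Skipping a row changes $\E Y$ by only $O(\eta n^{-1/2})$. Hence $\E\exp(n^{1/3}Y)\le1$. Steps have length $O(n^{-1/2})$. By optional stopping, an excursion above $B_0$ reaches $B_0+2$ with probability at most $\exp(-n^{1/3})$. Take a union bound over starting times.

(ii) By $(F_3)$, w.o.p.\ the conditional mean of $h_s\xi_s\xi_s^\top$ is at least $\lambda I$ at every step. Until this first fails, \eqref{eq:ne} gives
\begin{equation}\label{eq:ms}
\E\big[\|(I-\eta h_s\xi_s\xi_s^\top)\delta\|^2\mid\text{past}\big]\le(1-c_0\lambda\eta)\|\delta\|^2 .
\end{equation}
This also holds when $i_s$ is conditioned to avoid one given row. On the event of no failure, the expected squared Frobenius norm of the product is at most $ne^{-c\Lambda^2}$. Apply Markov's inequality.
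\end{proof}

The difference of two runs evolves by exactly these matrices. So restarting a run from $0$ changes its iterates negligibly from $M$ steps later on. We call this \emph{finite memory}.

\subsection{Deleting one observation}

Along a run, put $h_s=\ell_{i_s}''(\xi_s^\top\theta_s)$, $A_s=\eta h_s\xi_s\xi_s^\top$ and $J_{s,k}=(I-A_{s-1})\cdots(I-A_k)$, with $J_{k,k}=I$.

\begin{lemma}\label{lem:loo}
Consider a run of at most $2M$ steps from $0$, in which one specified step may be skipped. Fix $j$ and let $\cV=\{s:i_s=j\}$. A superscript $-$ refers to the run that also skips $\cV$, with $\psi_s^-=h_s^-=0$ there. For deterministic unit vectors $v,v'$:
\begin{itemize}[leftmargin=.9cm,itemsep=0pt]
\item[\textup{(a)}] $\theta_s\prec1$ and $\ell_j'(x_j^\top\theta_s)\prec1$. For $s\notin\cV$, both $\psi_s-\psi_s^-$ and $h_s-h_s^-$ are $O_\prec(n^{-1/2})$.
\item[\textup{(b)}] If $(c_s)$ does not depend on row $j$, then $\eta\sum_{s\notin\cV}c_s(\psi_s-\psi_s^-)\prec\|c\|_\eta/n$. The same holds with $h$ in place of $\psi$.
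\item[\textup{(c)}] $x_j^\top J_{s,k}v'\prec1$ and $v^\top(J_{s,k}-J_{s,k}^-)v'\prec1/n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:gain} with the secant slopes of $\theta_s$ and $0$, and input $-\ell_{i_s}'(0)$. This gives $\theta_s\prec1$, and likewise $\theta_s^-\prec1$. By (P3), $x_j^\top\theta_s^-\prec1$. The difference $\theta-\theta^-$ satisfies the recursion of Lemma~\ref{lem:gain} with input $-\ell_j'(x_j^\top\theta_s^-)1_\cV(s)$. So $\theta_s-\theta_s^-\prec n^{-1/2}$, and $\ell_j'(x_j^\top\theta_s)\prec1$ follows.

Next define
\[
\zeta_s=-\eta\sum_{m\in\cV,\,m<s}\psi_mJ_{s,m+1}^-x_j,\qquad\varrho_s=\theta_s-\theta_s^--\zeta_s .
\]
The contractions $J^-$ do not depend on row $j$, so (P3) gives $\xi_s^\top\zeta_s\prec n^{-1/2}$ for $s\notin\cV$. For $s\in\cV$ we have $\varrho_{s+1}=\varrho_s$. For $s\notin\cV$, the sequence $\varrho$ satisfies the recursion of Lemma~\ref{lem:gain}, with the secant slope of $\theta_s$ and $\theta_s^-+\zeta_s$ and with input
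\[
e_s=\psi_s^-+h_s^-\xi_s^\top\zeta_s-\ell_{i_s}'\big(\xi_s^\top(\theta_s^-+\zeta_s)\big)\prec1/n .
\]
Therefore
\begin{equation}\label{eq:rem}
\max_s\|\varrho_s\|+\|\xi^\top\varrho\|_\eta\prec1/n .
\end{equation}
Thus $\xi_s^\top(\theta_s-\theta_s^-)\prec n^{-1/2}$ off $\cV$, which proves (a).

(b) Off $\cV$ we have $\psi_s-\psi_s^-=h_s^-\xi_s^\top\zeta_s+O(|\xi_s^\top\varrho_s|+|\xi_s^\top\zeta_s|^2)$. By \eqref{eq:rem} and Cauchy--Schwarz, the remainders contribute $O_\prec(\|c\|_\eta/n)$. The main term is
\[
-\eta\sum_{m\in\cV}\psi_m\,x_j^\top\Big[\eta\sum_{s>m,\,s\notin\cV}c_sh_s^-(J_{s,m+1}^-)^\top\xi_s\Big].
\]
The bracket does not depend on row $j$. Testing it against a unit vector and using Lemma~\ref{lem:gain} bounds its norm by $O_\prec(\|c\|_\eta)$. Now use (P3). The proof for $h$ is the same, with $\ell'''$ in place of $\ell''$.

(c) Let $y_l=J_{l,k}v'$ and $y_l^-=J_{l,k}^-v'$. Their difference satisfies the recursion of Lemma~\ref{lem:gain} with input $-(h_l-h_l^-)\xi_l^\top y_l^-$. This input is $O_\prec(1)$ on $\cV$ by (P3), and $O_\prec(n^{-1/2})|\xi_l^\top y_l^-|$ elsewhere. Hence
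\[
\max_l\|y_l-y_l^-\|+\|\xi^\top(y-y^-)\|_\eta\prec n^{-1/2},
\]
and so $x_j^\top y_l\prec1$. As $j$ is arbitrary, $x_i^\top y_l\prec1$ for all $i$, and then also $x_i^\top y_l^-\prec1$. Duhamel's formula gives
\[
v^\top(y_s-y_s^-)=-\eta\sum_{k\le l<s}g_l\,(h_l-h_l^-)\,\xi_l^\top y_l,\qquad g_l=v^\top J_{s,l+1}^-\xi_l .
\]
Here $\|g\|_\eta\prec1$ by Lemma~\ref{lem:gain} in reversed time, and $g_l\prec1$ on $\cV$ by (P3). The terms in $\cV$ thus contribute $O_\prec(1/n)$. In the other terms, replacing $y$ by $y^-$ costs $O_\prec(n^{-1/2})\|g\|_\eta\|\xi^\top(y-y^-)\|_\eta\prec1/n$. Apply (b) with $c_l=g_l\,\xi_l^\top y_l^-$ for $l\notin\cV$.
\end{proof}

Divide time into \emph{blocks} $[\nu M,(\nu+1)M)$, and let $\mathcal I_\nu$ be the indices drawn in block $\nu$. Let $Q_\nu\in\R^n$ be the sum of $\psi_s^\circ\mathsf e_{i_s}$ over block $\nu$, for the reference run restarted from $0$ at the beginning of block $\nu-1$. Given the data, $Q_\nu$ is a fixed function of $(\mathcal I_{\nu-1},\mathcal I_\nu)$. Also $\|Q_\nu\|_\infty\prec1$.

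\begin{lemma}\label{lem:conc}
For a run from $0$, times $0\le k\le l\le2M$, and deterministic unit vectors $v,v'$,
\[
(1-\EI)\,v^\top J_{l,k}v'\prec n^{-1/2},\qquad(1-\EI)\,v^\top(\theta_l-\theta_k)\prec\sqrt{l-k}/n .
\]
Moreover $(1-\EI)\ip{Q_\nu}{Q_{\nu'}}\prec\sqrt n$ for all $\nu,\nu'$.
\end{lemma}

\begin{proof}
Let $F$ be one of these three functionals. It depends on at most $4M$ indices. Let $F_m$ be its value when step $m$ is skipped. As $F_m$ does not depend on $i_m$, the $m$th Doob increment of $F$ equals that of $F-F_m$. Deleting row $j=i_m$ makes the two functionals equal, so
\[
|F-F_m|\le|F-F^-|+|F_m-F_m^-| .
\]
We bound both terms by Lemma~\ref{lem:loo} and then use (P1) and (P2).

For the first functional, the increments are $O_\prec(1/n)$ by part (c).

For the second, apply (b) with $c_s=v^\top\xi_s1_{[k,l)}(s)$. This gives
\[
F-F_m\prec\big(\sqrt{(l-k)/n}+\#\{s\in[k,l):i_s=i_m\}\big)/n .
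\]
For $m<k$ the count has conditional mean $(l-k)/n$, so the increment is $O_\prec(\sqrt{l-k}/n^{3/2})$. For $k\le m<l$ the increment is $O_\prec(1/n)$, and later increments vanish.

For the third, (a) gives $\|Q_\nu-Q_\nu^-\|\prec1$. Part (b), with $c_s=(Q_\nu^-)_{i_s}$ on block $\nu'$, gives $\ip{Q_\nu^-}{Q_{\nu'}-Q_{\nu'}^-}\prec1$. So the increments are $O_\prec(1)$.
\end{proof}

\subsection{Linear response}

For the true dynamics started from $0$, define the data-dependent matrices
\[
\mathcal K(m)=\EI\,V^\top J_{2M,2M-m}\in\R^{q\times p}\quad(0\le m<M),\qquad\cC=\eta\sum_{m<M}\mathcal K(m)V .
\]

\begin{lemma}\label{lem:C}
W.o.p., $\|\cC\|+\|\cC^{-1}\|\le C$.
\end{lemma}

\begin{proof}
Take a unit vector $u\in\R^q$ and put $v=Vu$. Solve $y_{s+1}=(I-A_s)y_s+\eta v$ from $y_0=0$. We omit negligible terms, which are uniform in $u$. By Lemma~\ref{lem:forget} and finite memory, $\EI y_s$ and $\EI\|y_s\|^2$ agree at $s=2M$ and $s=2M+1$, and $V^\top\EI y_{2M}=\cC u$.

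Write $y=y_{2M}$ and $H=\nabla^2f(\theta_{2M})$, so that $\lambda I\preceq H\preceq CI$ w.o.p. Equality of the means gives $\EI Hy=v$, and hence $1\le C\,\EI y^\top Hy$. Next,
\[
\|y_{s+1}\|^2=\|(I-A_s)y_s\|^2+2\eta v^\top y_{s+1}-\eta^2 .
\]
With \eqref{eq:ne}, equality of the second moments gives $c_0\,\EI y^\top Hy\le2u^\top\cC u$. Therefore $u^\top\cC u\ge1/C$. It also gives $c_0\lambda\|\cC u\|^2\le2\|\cC u\|$.
\end{proof}

We may assume that $t\ge n\Lambda^C$ for a large $C$, since otherwise the theorem is trivial. Each segment contains $N=\lfloor t/M\rfloor-1$ consecutive whole blocks and fewer than $2M$ other steps. Let $\mathcal B_r$ be the set of these $N$ blocks, and put
\[
\mu=\EI Q_\nu,\qquad Y_r=\frac1t\sum_{\nu\in\mathcal B_r}(Q_\nu-\mu),\qquad\tilde a^{(r)}=\frac Nt\mu+Y_r,\qquad\epsilon_0=\sqrt{n/t}+n^{-1/4}.
\]
These depend only on the indices and on $(w_i,\ell_i)_{i\le n}$.

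\begin{lemma}\label{lem:resp}
There are vectors $m_1\prec n^{-3/4}$ and $m_2\prec n^{-1}$, the same for all $r$, such that
\[
V^\top\bt^{(r)}=-\cC Z^\top\tilde a^{(r)}+m_1+O_\prec(\epsilon_0/\sqrt t),\qquad a^{(r)}=\tilde a^{(r)}+m_2+O_\prec(\epsilon_0/\sqrt t).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an exact recursion.} Let $\delta_s=\theta_s-\Pi\varphi_s$, so that $V^\top\delta_s=V^\top\theta_s$. Let $\bar h_s$ be the secant slope of $\theta_s$ and $\Pi\varphi_s$, and let $\bar J$ be the corresponding products. Put
\[
\alpha_s=-\eta\sum_{k<s}z_{i_k}\psi_k^\circ,\qquad\beta_s=V^\top\varphi_s,
\]
and write $d\alpha_s=\alpha_{s+1}-\alpha_s$ and $d\beta_s=\beta_{s+1}-\beta_s$. Since $x_i-\Pi w_i=Vz_i+UV^\top w_i$, \eqref{eq:Pi} gives
\begin{equation}\label{eq:rec}
\delta_{s+1}=(I-\eta\bar h_s\xi_s\xi_s^\top)\delta_s+V\,d\alpha_s+U\,d\beta_s .
\end{equation}
For $M\le k\le l\le k+2M$,
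\begin{equation}\label{eq:holder}
\|\alpha_l-\alpha_k\|+\|\beta_l-\beta_k\|\prec\sqrt{l-k}/n .
\end{equation}
For $\alpha$ this is (P3). For $\beta$ it follows from Lemma~\ref{lem:conc} and finite memory, which makes $\EI\beta_k$ constant up to negligible terms. The same two facts give $\beta_l-\beta_k\prec n^{-1/2}$ for all $k,l\ge M$.

\emph{Step 2: the two runs are close.} Fix $k\ge M$ and solve \eqref{eq:rec} on $[k,k+2M]$, starting from zero. By Lemma~\ref{lem:forget}, the solution differs negligibly from $\delta$ after time $k+M$. Subtract $P_s=V(\alpha_s-\alpha_k)+U(\beta_s-\beta_k)$ from it. The result satisfies the recursion of Lemma~\ref{lem:gain} with input $-\bar h_s\xi_s^\top P_s$, and $\xi_s^\top P_s\prec n^{-1/2}$. So on every window of $M$ steps after time $2M$,
\begin{equation}\label{eq:close}
\|\xi^\top\delta\|_\eta\prec n^{-1/2}.
\end{equation}

\emph{Step 3: the response is constant in time.} Fix $s\ge3M$ and $W\in\{U,V\}$. For $s-M\le k<s$, put
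\[
E_k=V^\top\bar J_{s,k+1}W-\mathcal K(s-1-k)W .
\]
We claim that
\begin{equation}\label{eq:E}
\max_k\|E_k\|\prec n^{-1/2},\qquad\sum_k\|E_{k+1}-E_k\|\prec1 .
\end{equation}
By Duhamel's formula,
\[
V^\top(\bar J_{s,k}-J_{s,k})W=-\eta\sum_{k\le l<s}(V^\top\bar J_{s,l+1}\xi_l)(\bar h_l-h_l)(\xi_l^\top J_{l,k}W).
\]
The first factor has $\|\cdot\|_\eta$ norm $O_\prec(1)$ by Lemma~\ref{lem:gain}. The second is at most $K|\xi_l^\top\delta_l|$ in size. The third is $O_\prec(1)$ by Lemma~\ref{lem:loo}(c) and finite memory. So the sum is $O_\prec(n^{-1/2})$ by \eqref{eq:close}, and Lemma~\ref{lem:conc} gives the first claim.

The increments of $k\mapsto V^\top\bar J_{s,k}W$ are $\eta\bar h_k(V^\top\bar J_{s,k+1}\xi_k)(\xi_k^\top W)$. Their norms sum to $O_\prec(1)$ by Cauchy--Schwarz. The same holds for $J$, and hence for $\mathcal K$ by (P1). This proves \eqref{eq:E}.

Now cut $[s-M,s)$ into $O_\prec(\sqrt n)$ intervals of length at most $\sqrt n$. By \eqref{eq:holder}, $\alpha$ and $\beta$ oscillate by $O_\prec(n^{-3/4})$ on each. Summation by parts bounds $\sum E_k\,d\alpha_k$ over one interval by this oscillation, times the maximum plus the total variation of $E$ on the interval. By \eqref{eq:E} the total is $O_\prec(n^{-3/4})$, and the same holds for $\beta$. Solving \eqref{eq:rec} from time $s-M$, we conclude that
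\begin{equation}\label{eq:conv}
\mathcal R_s:=V^\top\theta_s-\sum_{m<M}\mathcal K(m)\big(V\,d\alpha_{s-1-m}+U\,d\beta_{s-1-m}\big)\prec n^{-3/4}.
\end{equation}

\emph{Step 4: summing over a segment.} Let $a^{\circ(r)}=t^{-1}\sum_{s\in\mathcal T_r}\psi_s^\circ\mathsf e_{i_s}$. For each $m<M$, telescoping and Step 1 give
\[
\sum_{s\in\mathcal T_r}d\alpha_{s-1-m}=-\eta tZ^\top a^{\circ(r)}+O_\prec(n^{-1/2}),\qquad\sum_{s\in\mathcal T_r}d\beta_{s-1-m}\prec n^{-1/2}.
\]
Since $\|\mathcal K(m)\|\le1$, the sum in \eqref{eq:conv} has segment average $-\cC Z^\top a^{\circ(r)}+O_\prec(\sqrt n/t)$. Also $a^{\circ(r)}-\tilde a^{(r)}\prec\sqrt n/t$, and by (P3) the same bound holds after multiplication by $Z^\top$.

It remains to average $\mathcal R_s$ and $\mathcal R_s'=(\psi_s-\psi_s^\circ)\mathsf e_{i_s}$. Over at most $2M$ consecutive steps, their sums are $O_\prec(n^{1/4})$ and $O_\prec(1)$, by \eqref{eq:conv} and \eqref{eq:close}. By finite memory, each sum over block $\nu$ is, up to a negligible term, a fixed function of the data and $(\mathcal I_{\nu-2},\mathcal I_{\nu-1},\mathcal I_\nu)$. Within a residue class of $\nu$ modulo $3$, these are i.i.d.\ given the data. Let $m_1$ and $m_2$ be $N/t$ times their conditional means. By (P2), the segment averages differ from $m_1$ and $m_2$ by $O_\prec(\sqrt Nn^{1/4}/t)=O_\prec(n^{-1/4}/\sqrt t)$.
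\end{proof}

\subsection{The Gram matrix}

\begin{lemma}\label{lem:gram}
There is a function $\omega$ of $(w_i,\ell_i)_{i\le n}$, with $\Lambda^{-C}\le t\omega^2\le\Lambda^C$ w.o.p., such that with probability at least $1-\Lambda^Cn^{-1/2}$,
\begin{equation}\label{eq:gram}
\big|\ip{Y_r}{Y_{r'}}-\omega^21_{\{r=r'\}}\big|\le\Lambda^C\epsilon_0\,\omega^2\qquad\text{for all }r,r'.
\end{equation}
Moreover $\frac Nt\ip{\mu}{Y_r}\prec1/(n\sqrt t)$ and $\|Y_r\|_\infty\prec(nt)^{-1/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: concentration.} Given the data, take the orthogonal (Hoeffding) decomposition
\[
Q_\nu-\mu=\chi_1(\mathcal I_{\nu-1})+\chi_2(\mathcal I_\nu)+\chi_{12}(\mathcal I_{\nu-1},\mathcal I_\nu).
\]
Let $\sigma_j^2=\EI(\chi_1+\chi_2)_j^2+\EI(\chi_{12})_j^2$, with $\chi_1$ and $\chi_2$ evaluated on the same block. Put $\sigma^2=\sum_j\sigma_j^2\prec n$ and $\omega^2=N\sigma^2/t^2$. By orthogonality,
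\[
t^2\,\EI\ip{Y_r}{Y_{r'}}=N\sigma^21_{\{r=r'\}}+O_\prec(n).
\]
Apply Lemma~\ref{lem:conc} to two distant blocks and integrate out one of them. This gives $\ip{\mu}{Q_\nu-\mu}\prec\sqrt n$. The last two claims of the lemma follow from (P2), applied to even and odd blocks separately.

We also obtain $D_{\nu\nu'}:=(1-\EI)\ip{Q_\nu-\mu}{Q_{\nu'}-\mu}\prec\sqrt n$. The expectation $\EI D_{\nu_1\nu_2}D_{\nu_3\nu_4}$ vanishes if one of the four indices is at distance at least $2$ from the other three. Only $O(N^2)$ quadruples remain, so the conditional variance of $t^2\ip{Y_r}{Y_{r'}}$ is $O_\prec(N^2n)$. Chebyshev's inequality at level $Nn^{3/4}$ gives \eqref{eq:gram}, provided that $\sigma^2\ge n\Lambda^{-C}$ w.o.p.

\emph{Step 2: the lower bound on $\sigma^2$.} We must rule out that later visits to a row cancel the effect of an additional visit. Fix $j$, and let $F$ be the sum of $\psi_s^\circ$ over the visits to $j$ in blocks $1$ and $2$. It differs negligibly from $(Q_1+Q_2)_j$. Let $\bar F=\EI[F\mid\mathcal I_0,\mathcal I_2]$. Omitting negligible terms, $\EI(F-\bar F)^2\le2\sigma_j^2$.

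For $k\in[M,M+n)$, let $F^k$ be the value of $F$ when $i_k$ is set to $j$. Then
\[
\frac1n\sum_k\EI(F^k-\bar F)^2=\EI\big[\#\{k:i_k=j\}\,(F-\bar F)^2\big].
\]
The count is $O_\prec(1)$, so up to a negligible term
\begin{equation}\label{eq:ins}
\frac1n\sum_k\EI(F^k-F)^2\prec\sigma_j^2 .
\end{equation}

Let $G=\lceil C_1n\log\Lambda\rceil$, and condition on none of $i_k,\dots,i_{k+G}$ being $j$. This event is independent of the past and has probability at least $\Lambda^{-2C_1}$. The runs defining $F$ and $F^k$ are at distance $O_\prec(n^{-1/2})$ after step $k$. The index law of the second run has density at most $n$, so Lemma~\ref{lem:forget}(i) applies to it too.

Use \eqref{eq:ms} with row $j$ avoided, and Markov's inequality. With conditional probability at least $1/2$, up to a negligible term, the distance after step $k+G$ is at most $\Lambda^{C-cC_1}n^{-1/2}$. The distance never increases afterwards. So all later visits to $j$ contribute at most $\Lambda^{C-cC_1}$ to $|F^k-F|$, where $C$ and $c$ do not depend on $C_1$. For large $C_1$ this gives $F^k-F=\ell_j'(w_j^\top\varphi_k)+o(1)$. Hence, up to a negligible term,
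\[
\EI(F^k-F)^2\ge\Lambda^{-C}\,\P\big(\ell_j'(w_j^\top\varphi_k)^2\ge\lambda/2\ \big|\ \text{data}\big).
\]
By $(F_3)$ and Lemma~\ref{lem:loo}(a), w.o.p.\ at least $n\Lambda^{-C}$ rows $j$ satisfy the inequality inside this probability. Sum over $j$ and use \eqref{eq:ins}.
\end{proof}

\subsection{Completion of the proof}

Let $\epsilon=(t\eta)^{-1/2}+\eta^{3/4}/\varsigma$, so that $\epsilon_0\le C\epsilon$. We may assume that $\epsilon\le\Lambda^{-C}$ for a large $C$. Let $\tilde a$ be the mean of the $\tilde a^{(r)}$, and work on the event \eqref{eq:gram}.

If $t\le n^{3/2}$, Lemma~\ref{lem:gram} gives $\|\tilde a\|^2\ge\omega^2/(2R)$, and Lemma~\ref{lem:resp} gives $\bar a-\tilde a\prec\epsilon_0/\sqrt t$. Hence
\begin{equation}\label{eq:abar}
\|\bar a\|\ge\Lambda^{-C}/\sqrt t\qquad(t\le n^{3/2}).
\end{equation}
If $t>n^{3/2}$, then $\bar a-\tilde a\prec1/n$ and $t^{-1/2}\le C\epsilon\varsigma$. In both cases, on $\{\|\bar a\|\ge\varsigma\}$,
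\[
\|\bar a\|/\|\tilde a\|=1+O_\prec(\epsilon),\qquad\|\tilde a\|\ge\varsigma/2,\qquad t^{-1/2}\prec\|\tilde a\| .
\]

Let $O$ be an orthogonal $R\times R$ matrix with constant first row. Define
\[
u_1=\tilde a/\|\tilde a\|,\qquad u_r=\omega^{-1}\sum_{r'}O_{rr'}Y_{r'}\quad(2\le r\le R).
\]
Lemma~\ref{lem:gram} and $\|\tilde a\|_\infty\prec1/n$ give
\begin{equation}\label{eq:u}
\big|\ip{u_r}{u_{r'}}-1_{\{r=r'\}}\big|\le\Lambda^C\epsilon,\qquad\|u_r\|_\infty\le\Lambda^C\epsilon .
\end{equation}
The common terms $m_1,m_2$ cancel in contrasts. In particular, $S^2=\frac1{R-1}\sum_{r\ge2}\|\sum_{r'}O_{rr'}a^{(r')}\|^2=\omega^2(1+O_\prec(\epsilon))$.

Take $\Omega=\|\bar a\|\,\cC\,\Gamma^{1/2}$, or $\Omega=n^{-1/2}I$ if that matrix is singular. Lemmas~\ref{lem:C} and~\ref{lem:resp} and (P3) give
\begin{align*}
\Omega^{-1}V^\top\bt&=-\Gamma^{-1/2}Z^\top u_1+O_\prec(\epsilon),\\
\Omega^{-1}V^\top\sum_{r'}O_{rr'}(\theta^{(r')}-\bt)&=-\Gamma^{-1/2}Z^\top u_r+O_\prec(\epsilon)\qquad(r\ge2).
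\end{align*}

Condition on the indices and on $(w_i,\ell_i)_{i\le n}$, which determine the $u_r$. By $(G_2)$, the main terms form a sum of $n$ independent centered vectors in $\R^{qR}$. When \eqref{eq:u} holds, its covariance is $I+O(\Lambda^C\epsilon)$, and the third absolute moments sum to $O(\Lambda^C\epsilon)$. Bentkus's theorem \cite{Ben} bounds the distance over convex sets between a standardized independent sum and the standard normal law by a dimensional constant times the sum of third absolute moments. So the main terms are within $O(\Lambda^C\epsilon)$ of the standard normal law.

The $x$-neighborhood of the boundary of a convex set in $\R^{qR}$ has Gaussian measure $O(x)$. So the additive errors also cost $O(\Lambda^C\epsilon)$. The excluded events have probability at most $\P(\|\bar a\|<\varsigma)+\Lambda^Cn^{-1/2}$. Undoing the rotation $O$ proves \eqref{eq:main2}.

For $t\le n^{3/2}$, take $\varsigma=\Lambda^{-C}/\sqrt t$ and use \eqref{eq:abar} to obtain \eqref{eq:main1}. For larger $t$, that bound is trivial. The claim on $T_v$ follows because $\Omega>0$ w.o.p.\ when $q=1$, and each tail event of $T_v$ is a convex cone. (On the exceptional event, replace $\Omega$ by $|\Omega|$.)

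Finally we bound $\Omega$. Each row is visited at most $2t/n$ times per segment w.o.p., so $\|\bar a\|^2$ is at most $2/n$ times the average of $\psi_s^2$. In case (b) this average is at most $K^2$. In case (a), $(G_3)$ and Young's inequality give
\[
\|\theta_{s+1}\|^2-\|\theta_s\|^2\le\eta\big(-c(\xi_s^\top\theta_s)^2+C\ell_{i_s}'(0)^2\big).
\]
Sum over a segment, using $\theta_s\prec1$ and $\sum_i\ell_i'(0)^2\le Cn$ w.o.p. The average of $\psi_s^2$ is again bounded by a constant. Lemma~\ref{lem:C} now gives $\|\Omega\|\le C/\sqrt n$. \hfill$\blacksquare$

\section{Exact analysis of linear regression}\label{app:ls}

\begin{proof}[Proof of Corollary \ref{cor:ls}]
The assumptions of Theorem~\ref{thm:main} are checked in Appendix~\ref{app:cor}, so the bounds of Lemma~\ref{lem:loo}(a) are available. Let $P$ be the projection onto the column space of $X$. Put $\hat e=(I-P)y$ and $\hat s^2=\|\hat e\|^2/n$, which is w.o.p.\ bounded above and away from zero. Each $P_{ii}$ is $\mathrm{Beta}(\frac p2,\frac{n-p}2)$, so $P_{ii}=\kappa+o_P(1)$ uniformly in $i$. Similarly $\eta\|x_i\|^2=\gamma+o_P(1)$ uniformly.

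The vector $-\eta tX^\top a^{(r)}$ is the displacement of $\theta$ over the segment. Hence $Pa^{(r)}\prec\sqrt n/t$. Since $(I-P)(X\theta_s-y)=-\hat e$,
\[
(I-P)a^{(r)}=-\frac{\hat e}n+\frac1t\sum_{s\in\mathcal T_r}D_s,\qquad D_s=\psi_s(I-P)\mathsf e_{i_s}+\frac{\hat e}n .
\]
The $D_s$ are martingale differences whose conditional covariances have norm $O_\prec(1/n)$, and their partial sums are $O_\prec(\sqrt t)$. So sums of cross terms $\ip{D_s}{D_{s'}}$, within a segment or between two segments, are martingales with predictable variation $O_\prec(t^2/n)$. They are therefore $o_P(t)$. Also $\|D_s\|^2=\psi_s^2(1-P_{i_si_s})+O_\prec(n^{-1/2})$.

Next, $\xi_s^\top(\theta_s-\widehat\theta)=\psi_s+\hat e_{i_s}$, so
\[
\|\theta_{s+1}-\widehat\theta\|^2-\|\theta_s-\widehat\theta\|^2=-\eta(2-\eta\|\xi_s\|^2)\psi_s^2-2\eta\psi_s\hat e_{i_s}.
\]
The conditional mean of $\psi_s\hat e_{i_s}$ is $-\hat s^2$. Summing over a segment shows that the average of $\psi_s^2$ is $\hat s^2/(1-\gamma/2)+o_P(1)$. Altogether,
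\begin{equation}\label{eq:ls}
n\|\bar a\|^2=\hat s^2+o_P(1),\qquad tS^2=\frac{1-\kappa}{1-\gamma/2}\,\hat s^2+o_P(1).
\end{equation}
This gives the limit for $\widehat\tau$.

Finally, $\theta_{s+1}-\widehat\theta=(I-\eta X^\top X/n)(\theta_s-\widehat\theta)-\eta D_s'$, where the $D_s'$ are martingale differences with conditional covariance $O_\prec(1)$ for $s\ge M$. Up to a negligible term, $v^\top(\bt-\widehat\theta)=t^{-1}\sum_{s\ge M}c_s^\top D_s'$, where the $c_s$ depend only on the data and $\sum_s\|c_s\|^2\le Ct$. The predictable variation is $O_\prec(1/t)=o(1/n)$.
\end{proof}

\section{Proofs of Corollaries \ref{cor:rob} and \ref{cor:log}}\label{app:cor}

Assumptions $(F_1)$, $(G_1)$ and $(G_3)$ are immediate after enlarging $K$. For $(G_2)$, take $U=\Sigma^{-1}V(V^\top\Sigma^{-1}V)^{-1}$. Then $z_i$ and $w_i$ are uncorrelated, hence independent. In the linear model $\ell_i$ is independent of $x_i$. In the binary model $x_i^\top\beta=w_i^\top\beta$. In both cases $z_i$ is independent of $(w_i,\ell_i)$.

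By \eqref{eq:main2} with $\varsigma=n^{-3/5}$, it remains to check $(F_2)$, $(F_3)$, and that $\sqrt n\|\bar a\|$ is bounded away from zero in probability. We take $\ts=0$.

Call $\mathcal S\subset\{1,\dots,n\}$ \emph{large} if $|\mathcal S|\ge(1-\epsilon_1)n$. Suppose that a property fails with probability at most $e^{-cn}$ for each large set, with $c$ independent of $\epsilon_1$. For small $\epsilon_1$, a union bound shows that it holds w.o.p.\ for all large sets. The standard bound on the smallest singular value of a Gaussian matrix thus gives, w.o.p.,
\begin{equation}\label{eq:trim}
\sum_{i\in\mathcal S}x_ix_i^\top\succeq cnI\qquad\text{for all large }\mathcal S.
\end{equation}
Since $\|X\|^2\le Cn$, at most $Cn/A^2$ rows have $|x_i^\top\theta|>A\|\theta\|$. So for $\|\theta\|\le B$, the rows $i\ne j$ with bounded $|x_i^\top\theta|$, and with bounded $|\varepsilon_i|$ in the linear model, form a large set. On this set $\ell_i''$ is bounded below. This proves the first half of $(F_3)$ for all three losses, with $B=\infty$ for least squares.

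\begin{proof}[Proof of Corollary \ref{cor:rob}]
For small $\epsilon_1$, w.o.p.\ $\|\varepsilon_{\mathcal S}\|^2\ge cn$ for every large $\mathcal S$. Given $\varepsilon$, the squared distance from $\varepsilon_{\mathcal S}$ to the column space of $X_{\mathcal S}$ is $\|\varepsilon_{\mathcal S}\|^2$ times a $\mathrm{Beta}(\frac{|\mathcal S|-p}2,\frac p2)$ variable. So w.o.p.\ it is at least $cn$ for all large $\mathcal S$. Hence every $\theta$ leaves at least $\epsilon_1n$ residuals larger than a positive constant in size. This gives the second half of $(F_3)$. Case (i) satisfies $(F_2)$(a), and \eqref{eq:ls} bounds $\|\bar a\|$ from below.

In case (ii), convexity gives $u\ell_i'(u)\ge\rho(\varepsilon_i-u)-\rho(\varepsilon_i)$. This is at least $c|u|-C_A$ if $|\varepsilon_i|\le A$, and is always at least $-C|u|$. Apply \eqref{eq:trim} to the rows with $|\varepsilon_i|\le A$ and $|x_i^\top\theta|\le C\|\theta\|$. It gives $\sum_{|\varepsilon_i|\le A}|x_i^\top\theta|\ge cn\|\theta\|$, with $c$ independent of large $A$. The sum over the remaining rows is at most $C\|\theta\|(n\,\#\{i:|\varepsilon_i|>A\})^{1/2}$. Taking $A$ large proves $(F_2)$(b).

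To bound $\|\bar a\|$, fix $A\ge1$, and let $\mathcal S=\{i:|\varepsilon_i|\ge2A\}$ and $\pi=\P(|\varepsilon_1|\ge2A)>0$. Let $\theta^-$ be the run that skips row $j$, and let $\delta=\theta-\theta^-$. While both runs stay in the ball of Lemma~\ref{lem:forget}, \eqref{eq:ms} and the boundedness of $\rho'$ give
\[
\E[\|\delta_{s+1}\|^2\mid\text{past}]\le(1-c/n)\|\delta_s\|^2+Cn^{-3/2}\|\delta_s\|+Cn^{-2}.
\]
So the mean square of $\delta_s$ on that event is at most $C/n$. Since $\theta^-$ is independent of row $j$, we get $\P(|x_j^\top\theta_s|>A\mid j\in\mathcal S)\le C/A^2+o(1)$, with $C$ independent of $A$.

If $i_s\in\mathcal S$ and $|\xi_s^\top\theta_s|\le A$, then $-\operatorname{sign}(\varepsilon_{i_s})\psi_s\ge c_1:=\min(\rho'(1),-\rho'(-1))>0$. A fraction $\pi+o_P(1)$ of the steps visit $\mathcal S$. By Markov's inequality, with probability at least $1-C/A^2-o(1)$,
\[
\sqrt n\,\|\bar a\|\ge-\sum_{i\in\mathcal S}\operatorname{sign}(\varepsilon_i)\,\bar a_i\ge c_1\pi/2 .
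\]
As $A$ is arbitrary, $\sqrt n\|\bar a\|$ is bounded away from zero in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:log}]
The derivative $|\ell_i'|$ is bounded below on bounded sets, which gives the second half of $(F_3)$.

For $(F_2)$(b), write $y_i\Sigma^{-1/2}x_i=(W_i,\tilde x_i)$ in an orthonormal basis whose first vector is $\Sigma^{1/2}\beta$. Then $W_i=y_ix_i^\top\beta$, and $\tilde x_i$ is standard normal and independent of $W_i$. For a large set $\mathcal S$, put
\[
\Phi=\min_{a^2+\|u\|^2=1}\big\|(-aW_{\mathcal S}-\tilde X_{\mathcal S}u)_+\big\|=\min_{a^2+\|u\|^2=1}\ \max_{g\ge0,\,\|g\|\le1}\big(-g^\top\tilde X_{\mathcal S}u-a\,g^\top W_{\mathcal S}\big).
\]
Let $\Phi'$ be the same min-max with $-g^\top\tilde X_{\mathcal S}u$ replaced by $\|u\|g^\top G+\|g\|u^\top G'$, for independent standard normal vectors $G,G'$. Gordon's inequality, in the form given in \cite{TOH}, states that $\P(\Phi<x)\le2\P(\Phi'\le x)$. Moreover
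\[
\Phi'\ge\min_{a^2+a'^2=1,\ a'\ge0}\big(\|(a'G-aW_{\mathcal S})_+\|-a'\|G'\|\big).
\]
The function $\{\E(a'G_1-aW_1)_+^2\}^{1/2}-a'\sqrt\kappa$ is continuous and positive on this half circle. For $a'>0$, this is because $\kappa<\kappa_\star$. For $a'=0$, it is because $W_1$ takes both signs. Bernstein's inequality on a finite net gives $\Phi\ge c\sqrt n$ with probability at least $1-e^{-cn}$. Hence this holds w.o.p.\ for all large $\mathcal S$.

Now take $\mathcal S=\{i:|x_i^\top\theta|\le A\|\theta\|\}$ with $A$ large. We get $\sum_i(-y_ix_i^\top\theta)_+\ge cn\|\theta\|$. Therefore $\theta^\top\nabla f(\theta)\ge f(\theta)-f(0)\ge c\|\theta\|-\log2$, which is $(F_2)$(b).

Finally, $-\sum_iy_i\bar a_i$ is the average of $|\psi_s|$. By Lemma~\ref{lem:forget}(i), $(F_3)$ and (P2), it is w.o.p.\ at least a positive constant. So $\sqrt n\|\bar a\|\ge c$ w.o.p.
\end{proof}

\end{document}
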